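\documentclass[11pt,runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The No-Learning Outcome of Repeated Sales Survives a Few Naive Buyers When $\delta>1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The No-Learning Outcome Survives a Few Naive Buyers}
\institute{}
\maketitle

\begin{abstract}
A seller without commitment power offers a fresh good in every period to a buyer with a fixed private value. If the buyer is forward-looking and the discount factor $\delta$ is at least $1/2$, there is a \emph{no-learning} equilibrium in which the seller charges the lowest possible value forever. Patel, Pountourakis and Taggart (2025) let the buyer be a naive price-taker with probability $\eps$. For threshold equilibria with two further properties, they prove a revenue guarantee that does not depend on $\eps$, and they propose using naive buyers to refine away the no-learning outcome. We show that their guarantee does not extend to all threshold equilibria, for any fixed $\delta>1/2$.

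For atomless values with support $[0,1]$, the lowest equilibrium revenue is $\Theta(\eps)$ as $\eps\to0$. This order is attained by threshold equilibria whose outcomes converge to giving the good away forever. Moreover, every revenue between zero and the commitment optimum is a limit of equilibrium revenues. When both kinds of buyer share a finite set of positive values, the no-learning outcome is exactly an equilibrium outcome for all small $\eps$. That equilibrium has both properties except for one clause, a cap on prices, which fails only after the seller deviates. Conversely, when naive values have full support, a strict form of this cap implies the guarantee on its own.
\end{abstract}

\section{Introduction}

A buyer who knows that purchases are recorded has a reason to turn down attractive offers, since buying today may raise tomorrow's price. Against a seller who cannot commit, this can destroy all revenue. Devanur, Peres and Sivan~\cite{DPS} observed that for $\delta\ge1/2$ the infinitely repeated game has an equilibrium in which the price stays at the bottom of the value distribution. If that bottom is zero, the seller earns nothing. Immorlica, Lucier, Pountourakis and Taggart~\cite{ILPT} gave refinements that single out this no-learning equilibrium.

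Patel, Pountourakis and Taggart~\cite{PPT} argue that the prediction is fragile. In their model the buyer is \emph{naive} with probability $\eps$, and then buys whenever the price is at most his value. Otherwise he is \emph{sophisticated}. A price of zero forever is no longer an equilibrium outcome, because the seller can earn something from naive buyers. More strikingly, every threshold equilibrium with two natural-looking properties earns an amount that does not depend on $\eps$. This suggests that a trace of naivete makes the seller's revenue jump. It leads them to propose a refinement for the fully sophisticated game: keep the equilibria that persist as naive buyers are removed. They leave its study open.

This paper asks whether the jump comes from the naive buyers or from the two properties. It comes from the properties, and a single clause of them suffices to produce it.

\subsection{Model and Contributions}

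We use the infinite-horizon model of~\cite{PPT} with values in $[0,1]$. All payoffs are multiplied by $1-\delta$, so they are per-period averages. The two properties of~\cite{PPT} make three demands at each history where the buyer may be naive:
\begin{itemize}
\item \emph{Floor}: the price is at least the lowest remaining naive value.
\item \emph{Cap}: the price is at most the highest remaining naive value.
\item \emph{Baseline}: continuation revenue is at least the lowest remaining naive value.
\end{itemize}
Let $F$ be the overall value distribution. Theorem~5 of~\cite{PPT} states that a threshold equilibrium meeting these demands has revenue at least
\begin{equation}\label{eq:ppt}
\max_{p\in\operatorname{supp}F}\ \delta p\,\bigl(1-F(p/(1-\delta))\bigr).
\end{equation}
For uniform values this is $\delta(1-\delta)/4$.

\paragraph{Results: Limits of the Guarantee.}
Fix any $\delta>1/2$. Our main result, Theorem~\ref{thm:main}, covers all atomless distributions for which $1$ lies in the support of sophisticated values. For small $\eps$ it gives a threshold equilibrium with revenue $O(\eps)$, where the constant depends only on $\delta$. The good is free for a number of periods that tends to infinity as $\eps\to0$. The order is tight, since naive buyers alone are worth $\Omega(\eps)$.

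For atomless distributions with full support, Theorem~\ref{thm:folk} shows that every fixed-price outcome is also a limit of equilibrium outcomes. If the proposed refinement is read as selecting such limits, it therefore excludes no revenue level.

\paragraph{Results: The Role of the Cap.}
For $\delta>1/2$ and a common finite set of positive values, Theorem~\ref{thm:finite} shows that the no-learning outcome survives exactly when $\eps$ is small. The equilibrium satisfies Floor and Baseline at every history, and Cap on the path of play. Theorem~\ref{thm:cap} goes the other way. When naive values have full support, a strict form of Cap gives~\eqref{eq:ppt} without Floor, Baseline or threshold strategies.

\paragraph{Techniques.}
The no-learning equilibrium rests on the threat that a purchase will be punished. Naive buyers seem to remove this threat, because a buyer who accepts a low price can pass for a naive buyer with a low value. In our equilibria the naive buyers who accept are joined by a group of the highest-valued sophisticated buyers. This group has mass $O(\eps)$, yet it outnumbers them by a large constant factor. A purchase is then again evidence of sophistication.

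The difficulty is to make the seller carry out the punishment. Within the small group, naive buyers are no longer negligible, and she can deviate again any number of times. We exhibit a family of beliefs, closed under our responses to her deviations, on which she can be held to a constant times the remaining naive mass.

\subsection{Related Work}

Repeated sales without commitment go back to Hart and Tirole~\cite{HT} and Schmidt~\cite{Schmidt}. The closest work is~\cite{PPT}, whose theorems are consistent with ours. We borrow two of its ideas. The seller randomizes to make a threshold buyer indifferent, as in its two-period analysis. Also, our proof of Theorem~\ref{thm:cap} extends the deviation behind~\eqref{eq:ppt}. For durable goods, a bound like Baseline holds in every equilibrium (see Whitmeyer~\cite{Whitmeyer} for a recent version with many goods). In repeated sales it is a real restriction.

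Small probabilities of behavioral types can select among equilibria~\cite{FL}, but they may fail to do so when both players are long-lived. Cripps and Thomas~\cite{CT} and Chan~\cite{Chan} show this for finite stage games with discount factors near one. Our toll plans, in which the strategic type reveals itself gradually over a finite phase, are in the spirit of their constructions. Our setting has a continuum of prices and, in the main result, of behavioral types, and the discount factor is any fixed number above $1/2$. We describe equilibria by paths and punishments as in Abreu~\cite{Abreu}. Supporting high prices by the threat of a low-revenue equilibrium follows Ausubel and Deneckere~\cite{AD}.

\section{Notation and Preliminaries}

\paragraph{Game Description.}
The buyer is naive with probability $\eps\in(0,1)$. His value $v\in[0,1]$ is drawn once, from $F^N$ if he is naive and from $F^S$ otherwise. Thus $F=\eps F^N+(1-\eps)F^S$. In period $i=1,2,\dots$ the seller posts any price $p_i\ge0$. A purchase gives her $(1-\delta)\delta^{i-1}p_i$ and gives him $(1-\delta)\delta^{i-1}(v-p_i)$. A naive buyer accepts exactly when $v\ge p_i$. Outside Section~\ref{sec:cap} we assume $1/2<\delta<1$, and we write
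\[
\theta=\frac{1-\delta}{\delta}\in(0,1),\qquad d=1-\theta\ge2\delta-1.
\]

\paragraph{Equilibrium.}
In a perfect Bayesian equilibrium (PBE), the seller and every sophisticated value act optimally at every history. Prices do not change beliefs. Bayes' rule applies to every decision that has positive probability under the current belief, including after a deviation by the seller.

A PBE is a \emph{threshold} PBE if at every history there is a cutoff such that, among sophisticated values in the support of the belief, those above it accept and those below it reject. The cutoff value may randomize. Values that the history has ruled out are only required to act optimally.

\paragraph{States.}
We keep beliefs unnormalized and call them \emph{states}. A state has naive mass $n$ and sophisticated mass $m$. The endpoints of its naive support are $\ell$ and $h$. Revenue at a state is weighted by mass, so it adds over the accept and reject branches. A price splits the naive mass into $n_A$, which accepts, and $n_R$, which rejects. We write $\Pi\le n$ for the optimal revenue from the naive part of a state alone.

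\paragraph{Plans.}
A \emph{plan} describes play from a state for as long as the seller follows it. After each sequence of decisions it specifies a price, or a lottery over two distinct prices, and the buyer's reply. Its \emph{utility} $U(v)$ is the most that a sophisticated buyer with value $v$ can obtain against these prices. This is a supremum of functions $Xv-P$ with $X\in[0,1]$ and $P\ge0$, one of which is zero. Hence
\begin{equation}\label{eq:convex}
U\text{ is convex},\qquad U(0)=0,\qquad\text{and all slopes of }U\text{ lie in }[0,1].
\end{equation}
A plan's utility and revenue do not depend on what follows a deviation by the seller.

To obtain a PBE from a collection of plans, we give a \emph{response} to each unprescribed price $p$. It consists of the buyer's reply and a plan from the collection for each branch. If these plans have utilities $U_A$ and $U_R$, the buyer compares
\[
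A(v)=(1-\delta)(v-p)+\delta U_A(v)\qquad\text{and}\qquad B(v)=\delta U_R(v).
\]
In particular, value $t$ is indifferent exactly when
\begin{equation}\label{eq:indiff}
U_A(t)=U_R(t)-\theta(t-p).
\end{equation}
By the one-shot deviation principle, three checks suffice. Prescribed replies must agree with the sign of $A-B$. No response may give the seller more than her plan does. She must be indifferent within each lottery. Values outside the support simply take the better action.

\subsection{States with One Kind of Buyer}

The first lemma is the no-learning construction of~\cite{DPS}, used as a punishment.

\begin{lemma}\label{lem:soph}
If $n=0$, then for every bounded price sequence there is a threshold continuation equilibrium in which the seller posts that sequence regardless of purchases and the buyer acts as a price-taker.
\end{lemma}
\begin{proof}
Call the sequence $0,0,\dots$ the \emph{free} plan and $2,2,\dots$ the \emph{closed} plan. Beliefs always stay on sophisticated buyers. Every value rejects an unprescribed price $p$, and the free plan follows. Acceptance is followed by the closed plan. Rejection is optimal because $(1-\delta)(v-p)\le\delta v$. A deviation thus earns the seller nothing.\qed
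\end{proof}

Since $[0,\delta]\cup[1-\delta,1]=[0,1]$, every $X\in[0,1]$ can be written as $(1-\delta)\sum_i\delta^{i-1}x_i$ with $x_i\in\{0,1\}$. So when $n=0$ there is a \emph{ration} plan, with prices in $\{0,2\}$, that has utility $Xv$ and no revenue.

\begin{lemma}\label{lem:naive}
If $F^N$ is atomless or finitely supported, $\Pi$ is attained by a policy that never prices below $\ell$. In the finite case, the policy can always price in the current naive support.
\end{lemma}
\begin{proof}
Raising a price below $\ell$ to $\ell$ changes no decision. In the atomless case, we may therefore view a policy as a labeling of the infinite binary tree by prices in $[\ell,1]$. The set of labelings is compact in the product topology, and revenue is continuous on it. In the finite case, a price above $h$ only wastes a period, and any other price can be raised to the next support point. What remains is a finite Markov decision process.\qed
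\end{proof}

Two conventions apply throughout. When $m=0$, the seller follows a policy from Lemma~\ref{lem:naive}, and re-optimizes if she deviates. When $n>0$ and the buyer takes a decision of probability zero, she believes him sophisticated with distribution $F^S$ and follows the closed plan. These conventions have the following consequence at any state with $n>0$.
\begin{quote}
$(\star)$ Suppose no sophisticated mass takes some decision at price $p$. A buyer who takes it has continuation utility at most $(v-p)^+$ if it is acceptance, and at most $(v-\ell)^+$ if it is rejection. The seller's continuation revenue on that branch is at most its naive mass.
\end{quote}

\section{Warmup: Exact Survival with Finitely Many Values}

\begin{theorem}\label{thm:finite}
Let $\delta>1/2$, and let $F^S$ and $F^N$ have the same support $0<v_1<\dots<v_r=1$, with $r\ge2$. For all sufficiently small $\eps$ there is a threshold PBE in which the seller posts $v_1$ in every period and every buyer accepts. It satisfies Floor and Baseline at every history.
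\end{theorem}

\begin{proof}
Let $c=(1-\delta)\min(v_1,1-v_{r-1})$, and fix $k$ with $\delta^k\le\min(d,v_1)$. Define
\[
M_1=1,\qquad G_j=c^{-k}(M_{j-1}+1/c+1),\qquad M_j=G_j/c\ge G_j+M_{j-1}.
\]
Call a state with $n>0$ \emph{$j$-safe} if it has at most $j$ naive values, every sophisticated value is at least $\ell$, and the sophisticated mass at value $1$ is at least $M_jn$. The \emph{base} plan at such a state posts $\ell$ forever, and everyone accepts. Its utility is $(v-\ell)^+$ and its revenue is $\ell(m+n)$. We show by induction on $j$ that it can be completed to a continuation equilibrium. The initial state is $r$-safe for small $\eps$.

Everyone accepts a price below $\ell$, and everyone rejects a price $p>h$. In both cases the base plan resumes. The opposite decision would lead to the closed plan, so these replies are optimal; for $p>h$ we use $(1-\delta)(v-p)\le\delta(v-\ell)$. Neither deviation helps the seller. This settles $j=1$.

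Now let $\ell<p\le h$, and let $\ell'$ be the lowest naive value that accepts. We will let a sophisticated mass of at most $G_jn-n_A$ accept, all at value $1$. The reject branch is then $(j-1)$-safe with the same $\ell$, and it follows its base plan. By~\eqref{eq:indiff}, value $1$ is indifferent when $U_A(1)$ equals
\[
u=1-\ell-\theta(1-p)\ge d(1-\ell)\ge d(1-\ell').
\]
If $u\ge1-\ell'$, all sophisticated buyers reject, and $(\star)$ gives $A(1)\le B(1)$.

Suppose instead that $u<1-\ell'$, so that $\ell'<1$. We build a \emph{toll} plan for the accept branch, with stages $i=k,k-1,\dots,0$. Let $P_i=1-\delta^{i+1}(1-\ell')$, and note that $P_i-\ell'\ge c$. At stage $i$ the seller posts $P_i/(1-\delta)>1$. Naive buyers reject, and those who pay receive the free plan. Let $m_i$ be the sophisticated mass entering stage $i$, and let $W_i$ be the revenue from that stage on.

At stage $0$ the whole remaining mass $m_0=(M_{j-1}+1/c)n_A$ pays. Thus
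\[
\ell'(m_0+n_A)\le W_0=P_0m_0+\delta\Pi\le m_0+n_A,
\]
where $\Pi$ refers to the accept branch. For $i\ge1$, the paying mass $f_i=m_i-m_{i-1}$ is the least nonnegative number for which
\begin{equation}\label{eq:toll}
W_i=P_if_i+\delta W_{i-1}\ge\ell'(m_i+n_A).
\end{equation}
Minimality gives $m_i+n_A\le(m_{i-1}+n_A)P_i/(P_i-\ell')\le(m_{i-1}+n_A)/c$, so $m_k+n_A\le G_jn$. If $f_i>0$, then~\eqref{eq:toll} is tight, which forces $f_{i+1}>0$. If every $f_i$ is zero, then $W_k\le\delta^k(m_0+n_A)\le\ell'(m_k+n_A)$. In either case~\eqref{eq:toll} is tight at $i=k$.

Value $1$ is willing to follow this plan. Indeed $1-P_i=\delta(1-P_{i-1})$, and by $(\star)$ refusing at stage $0$ yields at most $\delta(1-\ell')=1-P_0$. Every stage is $(j-1)$-safe. We answer any other price as the base plan of that stage does, so by~\eqref{eq:toll} the seller does not deviate.

Let the mass $m_k$ accept $p$. The seller is then indifferent between the toll plan and the base plan. They give value $1$ the utilities $\delta^{k+1}(1-\ell')\le u$ and $1-\ell'>u$. She randomizes between them so that $U_A(1)=u$.

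In both cases $A(1)\le B(1)$ and $A(\ell)<0=B(\ell)$. Since $A$ is convex and $B$ is affine on $[\ell,1]$, rejection is optimal for all values in $[\ell,1]$. The deviation earns at most
\[
G_jn+\delta\ell(m+n)\le cm+\delta\ell(m+n)\le\ell(m+n),
\]
which completes the induction. Floor and Baseline hold in base plans, in toll plans by~\eqref{eq:toll}, and at states with $m=0$ by Lemma~\ref{lem:naive}.\qed
\end{proof}

For uniform values on $\{1/r,2/r,\dots,1\}$ this equilibrium earns $1/r$, whereas~\eqref{eq:ppt} tends to $\delta(1-\delta)/4$ as $r$ grows. So Cap cannot be dropped from the guarantee, or imposed only on the path of play.

\section{Atomless Values: General Analysis}

The warmup loses a constant factor in the ratio $m/n$ whenever the seller splits the naive support. With a continuum of values she can split it forever, so we need responses that keep this ratio bounded below. Throughout this section $F^S$ and $F^N$ are atomless. We fix the constants
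\[
\gamma=\frac{(1-\delta)d^2}{100},\quad a=1-\gamma,\quad\lambda=1+\gamma,\quad\kappa=1+\frac1\gamma,\quad\eta=\frac{(1-\delta)d}{8},
\]
and let $K$ be the least integer with $\delta^K\le d/2$. They satisfy
\[
\gamma<\frac1{200},\qquad\frac\kappa\lambda=\kappa-1,\qquad\delta\lambda\le1,\qquad\frac{\eta}{\delta^K}<\frac{1-\delta}2 .
\]
Sections~\ref{sec:plans} and~\ref{sec:resp} treat states in which all sophisticated values are near $1$. Section~\ref{sec:main} uses these states to discipline the whole population.

\subsection{Basic Plans}\label{sec:plans}

\begin{definition}
The \emph{load} of a state with $m,n>0$ is $z=\kappa n/m$. Let $\bar\ell=\min(\ell,a)$. The state is \emph{narrow} if its sophisticated values lie in $[a,1]$ and
\[
z\le(1-\delta)(1-2\gamma)+\delta\bar\ell .
\]
A plan is \emph{sound} if its replies are optimal threshold replies, the seller is indifferent within its lotteries, and every state it reaches with $m,n>0$ is narrow and has continuation revenue at least $\kappa n$.
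\end{definition}

The load is roughly the constant price that raises $\kappa n$. We next give plans that raise exactly this amount while offering the buyer different utilities.

The \emph{flat} plan with delay $j$ and price $y$ first posts $2$ for $j$ periods, and everyone rejects. It then posts $y$. All sophisticated buyers accept, and the price stays at $y$ for those who accepted. Its revenue is $\delta^j\Phi(y)$, where
\[
\Phi(y)=y(m+n_{\ge y})+\delta\Pi_{<y}.
\]
Here $n_{\ge y}$ is the naive mass with value at least $y$, and $\Pi_{<y}$ is the optimal revenue from the other naive buyers. We have $ym\le\Phi(y)\le ym+n$. Adding naive mass changes $\Pi$ by at most that mass, so $\Phi$ is continuous.

\begin{lemma}\label{lem:flat}
Consider a narrow state, and let $\bar y=(1-\delta)a+\delta\bar\ell$.
\begin{enumerate}
\item If $y\le\bar y$ and $\delta^j\Phi(y)\ge\kappa n$, the flat plan is sound and has utility $\delta^j(v-y)$ on $[a,1]$. If also $y\le(1-\delta)/2$, this formula holds on $[1/2,1]$.
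\item If $z/\delta^j\le\bar y$, some price $y$ with $\delta^jy\in[z/\lambda,z]$ gives revenue exactly $\kappa n$.
\end{enumerate}
\end{lemma}
\begin{proof}
By $(\star)$, rejecting the first offer of $y$ yields at most $\delta(v-\ell)^+$. In both stated ranges this is at most $v-y$. Accepting the price $2$, or rejecting $y$ later, gains nothing. During the delay the state is unchanged and continuation revenue rises. After $y$ is accepted, the load is no larger and $\ell$ is no smaller. Continuation revenue is then
\[
\Phi(y)-\delta\Pi_{<y}\ge\kappa n-(n-n_{\ge y})\ge\kappa n_{\ge y}.
\]
For the second part, let $V=\kappa n/\delta^j$. Then $\Phi(V/(\lambda m))\le V/\lambda+n\le V\le\Phi(V/m)$, and $\Phi$ is continuous.\qed
\end{proof}

Write $D_j$ for the flat plan with the largest price allowed by part~2. The plan $D_0$ exists at every narrow state. The next lemma gives a plan with the same revenue that is bad enough for the buyer to deter a purchase.

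\begin{lemma}\label{lem:deter}
Let $q=\lambda p$ satisfy $0<q<1.35(1-\delta)$. Consider a state with load $q$, naive values at least $p$, and sophisticated values in $[t,1]$, where $t\ge a$. This state is narrow. It has a sound plan with revenue $\kappa n$, first price at least $1$, and
\[
U(t)\le d(1-q)+\delta q-2\gamma .
\]
\end{lemma}
\begin{proof}
We have $p<q<0.68$ and $q-p\le\gamma$. Put $\bar z=(1-\delta)(1-2\gamma)+\delta p$. Since $q-\delta p\le1.01(1-\delta)p$, we have $q\le\bar z$, so the state is narrow. If $q\le\eta$, use $D_K$. Its utility is at most $\delta^K\le d/2$, which meets the bound.

Suppose $q>\eta$. Let
\[
g=\frac{1-\delta\Pi/(\kappa n)}{1-\delta}\in\Bigl[\frac1{\lambda(1-\delta)},\frac1{1-\delta}\Bigr],
\]
and let $k\ge0$ be the least integer with $y:=q(k+g)\ge1$. The seller posts the toll $y$ at stages $0,\dots,k$, and naive buyers reject it. At each stage $j<k$, the highest remaining sophisticated buyers pay, in mass $\kappa n/y$. Call the resulting cutoffs $t_0\ge\dots\ge t_{k-1}\ge t$. At stage $k$ the remaining mass pays, and it equals $m-k\kappa n/y=g\kappa n/y$. A buyer who pays at stage $j$ receives a ration plan with quantity $X_j$, chosen below.

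\emph{The seller.} Continuation revenue at stage $k$ is $(1-\delta)g\kappa n+\delta\Pi=\kappa n$. At each earlier stage it is $(1-\delta)\kappa n+\delta\kappa n=\kappa n$. The load never exceeds $y/g$, and we claim $y/g\le\bar z$. If $k=0$, then $y/g=q$. If $k\ge1$, then $y<1+q$, and so
\[
y/g\le(1-\delta)\lambda(1+\lambda p)\le(1-\delta)(1+p+3\gamma)\le(1-\delta)(1-2\gamma+p/\theta)=\bar z .
\]
The last inequality uses $p/\theta-p=pd/\theta>\eta d/(\lambda\theta)>d^2/17>5\gamma$. Thus every stage is narrow.

\emph{The buyer.} Paying at stage $j$ yields $L_j(v)=(1-\delta)(v-y)+\delta X_jv$. Choose $X_k\in[0,1]$ so that $L_k(a)=\delta(a-p)$. This is possible because $y\ge1$ and $(1-\delta)y\le y/g\le(1-\delta)a+\delta p$. The affine function $L_k(v)-\delta(v-p)$ vanishes at $a$. It is nonpositive at $0$, since $(1-\delta)y\ge(1-\delta)qg\ge p$. So it is nonnegative on $[a,1]$, and by $(\star)$ paying at stage $k$ is optimal.

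For $j=k-1,\dots,0$, choose $X_j\in[0,X_{j+1}]$ so that $L_j(t_j)=\delta L_{j+1}(t_j)$. Such a choice exists because $L_{j+1}(t_j)\ge0$ by induction, while $X_j=0$ gives $L_j(t_j)\le0$ and $X_j=X_{j+1}$ gives $L_j=L_{j+1}$. The affine function $L_j-\delta L_{j+1}$ is negative at $0$ and vanishes at $t_j$. Hence values below $t_j$ prefer to wait at stage $j$. Values above $t_j$ exceed all later cutoffs too, and prefer to pay. The plan is therefore sound.

\emph{The utility bound.} Value $t$ waits until stage $k$, so
\[
U(t)=\delta^kL_k(t)\le\delta^{k+1}(a-p)+\gamma\le\delta^{k+1}(1-q)+\gamma .
\]
From $1\le y\le q(k+1+1/\theta)$ we get $\theta(1-q)\le q(1+k\theta)\le q(1+\theta)^k=q\delta^{-k}$. Since $\theta+d=1$, it follows that
\[
\delta^{k+1}(1-q)\le\delta q+\delta d(1-q)=d(1-q)+\delta q-(1-\delta)d(1-q).
\]
The subtracted term is at least $0.32(1-\delta)d\ge3\gamma$.\qed
\end{proof}

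\subsection{Responses to Deviations}\label{sec:resp}

The next lemma is the core of the construction. Sophisticated buyers reject high prices and accept low ones. At an intermediate price, just enough of them accept to make the load of the accept branch about equal to that price.

\begin{lemma}\label{lem:resp}
At a narrow state, every price $p\ge0$ has a response that uses an optimal threshold reply and sound plans, and gives the seller at most $\kappa n$.
\end{lemma}
\begin{proof}
Let $x=n_R/n$ and $q=\lambda p$. On a branch with no naive mass, read $D_0$ as the free plan and the load as $0$.

\smallskip\noindent\textbf{Case 1: $p\ge1-\delta+\delta zx$.}
All sophisticated buyers reject. That branch has load $zx$ and follows $D_0$. For $v\in[a,1]$ we have $B(v)\ge\delta(v-zx)\ge(v-p)^+\ge A(v)$, using $(\star)$. The seller earns at most $n_A+\delta\kappa n_R\le\kappa n$.

\smallskip\noindent\textbf{Case 2: $p<1-\delta+\delta zx$ and $(1-\delta)q\le z(1-\delta+\delta x)$.}
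All sophisticated buyers accept. That branch has load $z(1-x)$ and follows $D_0$. For $v\in[a,1]$ we have $v-p>\delta-\gamma-\delta zx$. By $(\star)$,
\[
A(v)-B(v)\ge(1-\delta)(v-p)-\delta(z-zx-\bar\ell)\ge\delta\bigl(1-\delta-\theta\gamma+\bar\ell-z\bigr)\ge0 .
\]
The last step uses narrowness and $\theta\le2(1-\delta)$. The case condition gives $(1-\delta)pm\le(\kappa-1)\bigl((1-\delta)n+\delta n_R\bigr)$. So the seller earns at most
\[
(1-\delta)pm+(1-\delta)n+\delta n_R+\delta\kappa n_A\le\kappa n .
\]

\smallskip\noindent\textbf{Case 3: $p<1-\delta+\delta zx$ and $(1-\delta)q>z(1-\delta+\delta x)$.}
The second condition gives $q-z>zx/\theta$ and $zx<(1-\delta)q$. Substituting the latter into the first condition yields
\[
q<\frac{\lambda(1-\delta)}{1-\lambda\delta(1-\delta)}<1.35(1-\delta).
\]
If $x=1$, let everyone reject and follow $D_0$. Acceptance leads to the closed plan, and $z<p$, so rejection is optimal. The seller earns $\delta\kappa n$.

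Now assume $x<1$. Let the highest sophisticated buyers accept, in mass $m_A=\kappa n_A/q<m$, and call the cutoff $t$. The accept branch satisfies the hypotheses of Lemma~\ref{lem:deter}. The reject branch has load
\[
z_R=\frac{qzx}{q-z+zx},\qquad\text{so}\qquad zx\le z_R\le\min\bigl(z,(1-\delta)q\bigr).
\]
It is therefore narrow unless $x=0$.

\emph{Plans after acceptance.} We use lotteries between $D_0$ and the plan of Lemma~\ref{lem:deter}. Both have revenue $\kappa n_A$, and their first prices differ.

\emph{Plans after rejection.} We use a continuous one-parameter family of sound plans that starts at $D_0$. Each member will have revenue at most $\kappa n_R/\delta$, and utility $Xv-P$ on $[a,1]$ with $\delta P\le(1-\delta)p$. The last member will have utility at most $v-z_R-4\gamma$ there.
\begin{itemize}
\item If $x=0$, use ration plans with $X$ falling from $1$ to $0$.
\item If $0<z_R\le\delta(1-\delta)a$, use lotteries between $D_0$ and $D_1$. Here $P\le z_R\le(1-\delta)\lambda p$ and $\delta\lambda\le1$. The utility of $D_1$ is at most $v-(1-\delta)a-z_R/\lambda\le v-z_R-4\gamma$.
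\item If $z_R>\delta(1-\delta)a$, then $\delta a<q$, so $\delta<0.69$. Also $4\gamma<0.09z_R$. Use flat plans with no delay, and raise the price from that of $D_0$ to $z_R+4\gamma$. These prices are at most $1.09z_R<(1-\delta)a$. Revenue lies between $\kappa n_R$ and $1.1\kappa n_R$, where the lower bound holds because $D_0$ uses the largest solution. Finally, $\delta P\le0.69\cdot1.09\,(1-\delta)\lambda p\le(1-\delta)p$.
\end{itemize}

\emph{Indifference.} First pair the plan of Lemma~\ref{lem:deter} with $D_0$ on the reject branch. Then $A(t)\le B(t)$, because
\[
U_R(t)-\theta(t-p)\ge dt+\theta p-(1-\delta)q\ge d(1-q)+\delta q-2\gamma\ge U_A(t).
\]
Next pair $D_0$ on the accept branch with the last member of the reject family. Since $p<1-\delta+\delta z_R$,
\[
A(t)\ge t-q\ge\delta(t-z_R)-2\gamma\ge\delta(t-z_R-4\gamma)\ge B(t).
\]
By continuity, some pair of plans has $A(t)=B(t)$. We use that pair.

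\emph{The threshold is optimal.} Let $c=(1-\delta)p$. By~\eqref{eq:convex}, the ratio $(A(v)+c)/v=1-\delta+\delta U_A(v)/v$ is nondecreasing. On $[a,1]$, the ratio $(B(v)+c)/v=\delta X+(c-\delta P)/v$ is nonincreasing. They agree at $t$, so $A\le B$ on $[a,t]$ and $A\ge B$ on $[t,1]$.

\emph{Revenue.} Since $pm_A=(\kappa-1)n_A$, the seller earns at most $(1-\delta)\kappa n_A+\delta\kappa n_A+\kappa n_R=\kappa n$.\qed
\end{proof}

\begin{corollary}\label{cor:sound}
Every sound plan can be completed to a threshold continuation equilibrium.
\end{corollary}
\begin{proof}
At narrow states, answer every unprescribed price by Lemma~\ref{lem:resp}. This leads only to sound plans. It gives the seller at most $\kappa n$, while following her plan gives at least $\kappa n$. The remaining states are covered by Lemmas~\ref{lem:soph} and~\ref{lem:naive}.\qed
\end{proof}

\subsection{Main Results}\label{sec:main}

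We now allow sophisticated values throughout $[0,1]$. Let $m^+$ be the sophisticated mass in $[a,1]$. Fix an integer $T$ with $\delta^T\le\eta/5$. Call a plan \emph{almost free} if all slopes of its utility lie in $[1-\delta^T,1]$.

\begin{lemma}\label{lem:split}
Let $p\le2/3$, $n_A>0$ and $m^+>\kappa n_A/\eta$. Let the highest sophisticated buyers accept $p$, in mass $\kappa n_A/\eta$, and let the reject branch follow an almost free plan. Then some sound plan with revenue $\kappa n_A$ on the accept branch makes this threshold reply optimal for all $v\in[0,1]$.
\end{lemma}
\begin{proof}
Let $t\ge a$ be the cutoff. The accept branch is narrow with load $\eta$, and both $D_0$ and $D_K$ have flat prices at most $(1-\delta)/2$. We have
\[
\delta^Kt\le(d-\delta^T)t\le U_R(t)-\theta(t-p)\le t-\theta(a-2/3)\le t-\eta .
\]
So some lottery between $D_0$ and $D_K$ satisfies~\eqref{eq:indiff}.

By Lemma~\ref{lem:flat}, on $[1/2,1]$ we can write $A(v)=\alpha v-c$ with $c\ge\delta\eta/\lambda\ge\eta/3$. Since $A(t)=B(t)\ge\delta(1-\delta^T)t$, we get $\alpha\ge\delta$. Hence $A-B$ is nondecreasing on $[1/2,1]$.

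Since also $A(t)\le\delta t$, we get $\alpha\le\delta+c/a$. Therefore $A(1/2)\le\delta/2-c/3\le\delta(1-\delta^T)/2$. For $v\le1/2$, convexity and $A(0)\le0$ now give $A(v)\le2vA(1/2)\le B(v)$.\qed
\end{proof}

Let $\rho=7\kappa/d$. Given $\Gamma\ge1$, put $\Lambda=\kappa/\eta+2\Gamma\rho\,\delta^{-2T-1}$. Call a state \emph{wide} if $n>0$ and $m^+\ge\Lambda n$.

\begin{lemma}\label{lem:wide}
At a wide state, for each $V\in[\rho n,\Gamma\rho n]$ there is a threshold continuation equilibrium with revenue $V$. Its plan is almost free, and its first $T$ prices are $0$ and are accepted by everyone. Moreover, at a wide state every price has a threshold response, followed by continuation equilibria, that gives the seller at most $\rho n$.
\end{lemma}
\begin{proof}
\emph{The plan.} The seller posts $0$ for $T$ periods. Everyone accepts, since rejection leads to the closed plan. By~\eqref{eq:convex}, this makes the plan almost free whatever comes next.

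She then posts $0$ once more, and the buyers split as in Lemma~\ref{lem:split}. Those who reject are all sophisticated. By Lemma~\ref{lem:soph} we may give them $T$ more periods at price $0$, followed by a constant price $s$. This continuation is almost free, as Lemma~\ref{lem:split} requires. Let $m(s)$ be the mass of rejecting buyers with value at least $s$. Total revenue is
\[
\delta^{T+1}\bigl(\kappa n+\delta^Ts\,m(s)\bigr).
\]
This is continuous in $s$ and less than $\rho n$ at $s=0$. At $s=a$ it is at least $2a\Gamma\rho n\ge\Gamma\rho n$. Choose $s$ so that it equals $V$.

\emph{The responses.} Consider any price $p$ at a wide state. Its reject branch will be wide or have no naive mass. In the first case it follows the plan above with revenue $\rho n_R$. In the second it follows the free plan.

If $p>2/3$ or $n_A=0$, all sophisticated buyers reject. Acceptance yields at most $(v-p)^+\le v/3$ in the first case, and at most $(1-\delta)v$ in the second. Both are at most $\delta(1-\delta^T)v\le B(v)$. The seller earns at most $n_A+\delta\rho n_R\le\rho n$.

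Otherwise apply Lemma~\ref{lem:split}. The reject branch keeps sophisticated mass at least $\Lambda n-\kappa n_A/\eta\ge\Lambda n_R$ in $[a,1]$, as required. The seller earns at most
\[
\tfrac23(1-\delta)\Bigl(\frac\kappa\eta+1\Bigr)n_A+\delta\kappa n_A+\delta\rho n_R\le\Bigl(\frac{16}{3d}+1\Bigr)\kappa n_A+\rho n_R\le\rho n .
\]

During the first $T+1$ periods of the plan, the state is unchanged and continuation revenue is at least $V\ge\rho n$. So these responses deter every deviation. Later play is covered by Corollary~\ref{cor:sound} and Lemma~\ref{lem:soph}.\qed
\end{proof}

\begin{theorem}\label{thm:main}
Let $\delta>1/2$. Let $F^S$ and $F^N$ be atomless on $[0,1]$, with $1$ in the support of $F^S$. For every $T$ and all sufficiently small $\eps$, there is a threshold PBE in which every buyer gets the good for free in the first $T$ periods, and whose revenue is at most
\[
\frac{707\,\eps}{(1-\delta)(2\delta-1)^3}.
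\]
Every PBE has revenue at least $\eps\max_pp(1-F^N(p))$. Hence the infimum of equilibrium revenue is $\Theta(\eps)$ as $\eps\to0$.
\end{theorem}
\begin{proof}
Increase $T$ if necessary so that $\delta^T\le\eta/5$, and take $\Gamma=1$. The initial state has $n=\eps$ and $m^+=(1-\eps)(1-F^S(a))$, so it is wide for small $\eps$. Lemma~\ref{lem:wide} gives a threshold PBE with revenue $\rho\eps$, and $\rho\le707/((1-\delta)d^3)$. For the lower bound, the seller can post the monopoly price of $F^N$ forever.\qed
\end{proof}

\section{Revenue Guarantees That Remain}\label{sec:cap}

Say that a PBE satisfies \emph{Strict Cap} if, whenever the buyer may be naive, the seller posts only prices that naive buyers accept with positive probability. For finite supports this is the same as Cap. For atomless distributions it also excludes the single price $h$, whose acceptance would rule out naive buyers and so lift the cap.

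\begin{theorem}\label{thm:cap}
Let $\delta,\eps\in(0,1)$. Let $0\le p_0<p_1<\dots<p_k$ be such that $F^N$ gives positive mass to each $[p_{j-1},p_j)$. Every PBE satisfying Strict Cap has revenue at least
\[
(\delta-\delta^k)\,p_0\,\bigl(1-F(p_k/(1-\delta))\bigr).
\]
If $F^N$ has support $[0,1]$, every such PBE earns at least~\eqref{eq:ppt}.
\end{theorem}
\begin{proof}
Let the seller deviate to posting $p_1,p_2,\dots,p_k$ in turn. If $p_j$ is the first to be rejected, she posts $p_{j-1}$ from then on. Consider a buyer with $v>p_k/(1-\delta)$. If he is naive, he accepts all $k$ prices.

Suppose he is sophisticated, has rejected $p_j$, has accepted every offer since, and now faces $p_{j-1}$. If he accepts, naive values in $[p_{j-1},p_j)$ remain possible, and no higher naive value does. Suppose he goes on to accept everything that the seller's equilibrium strategy offers. By Strict Cap and induction, naive buyers remain possible and every price is below $p_j$. So accepting is worth at least $v-p_k>\delta v$, while rejecting is worth at most $\delta v$. He therefore accepts.

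Thus he rejects at most once in the first $k$ periods, and pays at least $p_0$ in the others. Those periods have total weight at least $(1-\delta^k)-(1-\delta)$. For the last claim, fix $p\in(0,1]$, take $p_k=p$, and let $k\to\infty$ and $p_0\to p$.\qed
\end{proof}

On the uniform grid with $r$ points, Cap alone thus guarantees $\delta(1-\delta)/4-o(1)$ as $r\to\infty$. For $\delta>1/2$ and small $\eps$, Floor and Baseline together guarantee only $1/r$, by Theorem~\ref{thm:finite}.

The range of discount factors in Theorem~\ref{thm:main} is the largest possible, apart from the endpoint. Suppose $\delta<1/2$, and let the seller post $p=w(1-2\delta)/(1-\delta)$ forever. Every value $v>w$ always accepts, because $(1-\delta)(v-p)>\delta v$. So every PBE earns at least a $(1-2\delta)/(1-\delta)$ fraction of $\sup_ww(1-F(w))$, whatever $\eps$ is.

\section{Discussion: Refinement by Vanishing Naivete}

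Section~5.3 of~\cite{PPT} proposes, informally, to select equilibria that persist as naive buyers disappear. We read this as selecting the limits of equilibrium outcomes as $\eps\to0$. Theorem~\ref{thm:main} shows that the no-learning outcome is such a limit. So is every other fixed-price outcome.

\begin{theorem}\label{thm:folk}
Let $\delta>1/2$, let $F^S$ and $F^N$ be atomless with support $[0,1]$, and let $w\in[0,1)$. There are threshold PBEs, one for each sufficiently small $\eps$, with the following behavior as $\eps\to0$. In each fixed period the on-path price tends to $w$, and eventually the buyer purchases in that period exactly when $v\ge w$. Revenue tends to $w(1-F^S(w))$.
\end{theorem}
\begin{proof}
For $w=0$, use Theorem~\ref{thm:main} with $T\to\infty$ slowly. For $w>0$, fix $L$ with $\delta^L\le1-\delta$, and put $\Gamma=\delta^{-2L}$. The seller first posts $w$, and exactly the values $v\ge w$ accept. For small $\eps$, the initial state and the accept branch are wide. So is the reject branch, if values and prices there are measured in units of $w$.

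After acceptance, the seller posts a price $w'\le w$ for $2L$ periods, and everyone accepts. She then starts the equilibrium of Lemma~\ref{lem:wide} with revenue $\delta^{-2L}\rho n_A$. After rejection, she posts $w$ for $L$ periods, and everyone rejects. She then starts the rescaled equilibrium with revenue $\delta^{-L}w\rho n_R$. Deviations during these opening periods are answered as in Lemma~\ref{lem:wide}. The chosen revenues deter deviations within each branch. For small $\eps$, the first period's revenue exceeds $\rho\eps$, which deters deviations at the start. Within the branches, the prescribed replies are optimal because the opposite decisions lead to the closed plan.

It remains to check the first reply. Let $E_A$ and $E_R$ be the utilities of the two final equilibria. Then $E_A(w)\le w$ and $w/2\le E_R(w)\le w$. Value $w$ is indifferent if we set
\[
w-w'=\frac{\delta^LE_R(w)-\delta^{2L}E_A(w)}{1-\delta^{2L}}\in[0,2\delta^Lw].
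\]
We have $B(v)=\delta\max\{(1-\delta)(v-w),\delta^LE_R(v)\}$, whose slopes are at most $1-\delta$. The slopes of $A$ are at least $1-\delta$. So the cutoff $w$ is optimal.

The two final equilibria contribute at most $\rho\eps$ to total revenue. Letting $L\to\infty$ slowly as $\eps\to0$ completes the proof.\qed
\end{proof}

With no naive buyers, equilibrium revenue is at most the commitment optimum $\max_ww(1-F^S(w))$ \cite[Proposition~1]{DPS}. By continuity, Theorem~\ref{thm:folk} reaches every number from zero up to this bound. Under its hypotheses, vanishing naivete therefore excludes no equilibrium revenue.

Several questions remain open. We have not settled the endpoint $\delta=1/2$. Our atomless construction can violate Floor and Baseline as well as Cap, and we have shown that the first two can be kept only for finite supports. Finally, our strategies vary with $\eps$ and depend on more than the current belief. Our results do not rule out a refinement that combines vanishing naivete with Markov strategies, or one that requires the same strategies for all small $\eps$.

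\end{document}
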